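# A SHORT PROOF OF THE MINIMAX LOWER BOUND FOR EMPIRICAL BAYES TESTS IN CONTINUOUS EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

Karunamuni (1996, Theorem 2.1) stated a minimax lower bound for the regret of monotone empirical Bayes tests under linear loss. As printed, that theorem is false: one hypothesis is an upper bound, while the argument needs a lower bound. We give a short, self-contained proof of the corrected theorem, valid for every test and every sample size. We also show that the corrected hypothesis is necessary, so no weaker one can give the conclusion. The same inequality, with a brief analysis of kernel rules, gives the minimax rates $n^{-1}(\log n)^{3/2}$ for the normal family and $n^{-1}(\log n)^3$ for the scale exponential family.

## 1. Introduction.

Let $X$ have conditional density

$$
f(x|\theta)=m(x)h(\theta)e^{x\theta},\qquad a<x<b, \tag{1.1}
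$$

where $m$ is positive and continuous, and $\theta$ is drawn from an unknown prior $G$ on the natural parameter space $\Omega$. For a given $\theta_0\in\Omega$, one must decide between $\theta\le\theta_0$ (action 0) and $\theta>\theta_0$ (action 1). A wrong decision costs $|\theta-\theta_0|$ and a correct one costs nothing.

An empirical Bayes (EB) test $\phi_n(x)=\phi_n(X_1,\dots,X_n;x)$ may use past observations. These are i.i.d. with the marginal density $f_G(x)=\int f(x|\theta)\,dG(\theta)$ and are independent of $(X,\theta)$. The *regret* $\Delta(G,\phi_n)$ is the expected loss of $\phi_n$ minus that of the Bayes test $\phi_G$.

Johns and Van Ryzin (1972) and van Houwelingen (1976) bounded the regret of kernel-based tests. Karunamuni (1996), cited below as [K], stated a general lower bound and concluded that $n^{-2(r-1)/(2r+1)}$ is the optimal rate in two examples, where $r$ is a smoothness index. Liang (2000) contradicted this for the normal family by attaining $n^{-1}(\log n)^{3/2}$. Pensky (2003) attained the same rate and proved a lower bound of order $n^{-1}(\log n)^{1/2}/\log\log n$. The matching normal lower bound for monotone tests is, as we recall it, due to Gupta and Li (2006); we have not been able to compare their proof with ours. Li and Gupta (2002) obtained nearly parametric upper bounds for general families (1.1).

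The proof in [K] starts from a bound of Donoho and Liu (1991) for estimating a functional of $f_G$. It transfers that bound to the estimation of the Bayes threshold, and then to the regret. These transfers use stochastic Taylor expansions, consistent thresholds and uniformly consistent estimates of two derivatives of $f_G$.

Our proof needs no estimation problem. Two nearby priors call for opposite actions on a short interval, and at each point of that interval any test is wrong for one of them. Integrating over the interval gives the theorem. The underlying device is Le Cam's (1973) two-point method, applied pointwise as is usual for excess risk in classification [see Audibert and Tsybakov (2007)].

Section 2 proves the lower bound, explains why the printed statement must be corrected, and treats the two examples. Section 3 gives matching upper bounds and recovers those of [K].

## 2. A minimax lower bound for the regret.

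Put $w(x)=m(x)e^{\theta_0x}$ and

$$
l_G(x)=\int(\theta-\theta_0)f(x|\theta)\,dG(\theta),\qquad u_G(x)=\frac{l_G(x)}{w(x)}.
$$

For each compact interval $J\subset(a,b)$ there are $C,\gamma>0$ such that

$$
h(\theta)e^{x\theta}\le Ce^{-\gamma|\theta|},\qquad x\in J,\ \theta\in\Omega. \tag{2.1}
$$

To see this, restrict the integral $1/h(\theta)=\int m(y)e^{y\theta}dy$ to a fixed interval at distance $\gamma$ from $J$, lying to the right if $\theta\ge0$ and to the left if $\theta<0$. We may therefore differentiate under the integral sign, which gives

$$
u_G=\Big(\frac{f_G}{w}\Big)',\qquad u_G'(x)=\int(\theta-\theta_0)^2e^{(\theta-\theta_0)x}h(\theta)\,dG(\theta). \tag{2.2}
$$

By (2.1), $u_G$ and $u_G'$ are continuous, and they are bounded on $J$ uniformly over all priors.

Let $\mathscr G$ be the class of priors for which $l_G$ takes both signs; this is condition (2.3) of [K]. For $G\in\mathscr G$ we have $u_G'>0$, so $u_G$ has a unique zero $c_G$.

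Given $X=x$, the expected loss of action 0 minus that of action 1 is $l_G(x)/f_G(x)$. Hence $\phi_G=1\{l_G>0\}$, and we have the standard identity [compare Johns and Van Ryzin (1972)]

$$
\Delta(G,\phi_n)=\int_a^b|l_G(x)|\,P_G\{\phi_n(x)\ne\phi_G(x)\}\,dx. \tag{2.3}
$$

[The Bayes risk is finite by (2.1), since the test $1\{x>c\}$ errs with probability at most $f(c|\theta)/f(c|\theta_0)$.]

Fix $G_0\in\mathscr G$ and write $c_0=c_{G_0}$. Let $G_n$ be a second prior satisfying

$$
\chi_n^2:=\int\frac{(f_{G_n}-f_{G_0})^2}{f_{G_0}}\,dx\le\frac{d_1}{n}. \tag{2.4}
$$

In [K] the two priors have densities related by

$$
g_n(\theta)=g_0(\theta)+\delta_n^kH(\theta\delta_n), \tag{2.5}
$$

where $H$ is bounded, $k>0$ and $0<\delta_n\to0$. Since $l_{G_0}(c_0)=0$, in that case

$$
l_{G_n}(c_0)=m(c_0)\,\delta_n^kI_n,\qquad I_n=\int(\theta-\theta_0)e^{c_0\theta}h(\theta)H(\theta\delta_n)\,d\theta. \tag{2.6}
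$$

**THEOREM 2.1.** *There is a constant $d>0$, depending only on the family* (1.1), *$\theta_0$ and $G_0$, such that for every $n\ge1$, every prior $G_n$ satisfying* (2.4) *and every EB test $\phi_n$,*

$$
\max_{G\in\{G_0,G_n\}}\Delta(G,\phi_n)\ \ge\ d\,e^{-d_1}\,l_{G_n}(c_0)^2. \tag{2.7}
$$

*In particular, suppose that* (2.4) *and* (2.5) *hold and that, for some real $j$,*

$$
\liminf_{n\to\infty}\delta_n^{\,j}|I_n|>0. \tag{2.8}
$$

*Then there is $d_2>0$ such that, for all large $n$, all EB tests $\phi_n$ and all classes $\mathscr G^*\supseteq\{G_0,G_n\}$,*

$$
\sup_{G\in\mathscr G^*}\Delta(G,\phi_n)>d_2\,\delta_n^{2(k-j)}. \tag{2.9}
$$

REMARK 2.1. Inequality (2.9) is the conclusion of Theorem 2.1 of [K]. There it is asserted only for threshold tests whose thresholds converge almost surely to $c_G$ for some $G\in\mathscr G$. We need neither that restriction nor the assumptions of [K] on derivatives of $m$ and on density estimators.

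REMARK 2.2. In place of (2.8), [K] assumes $I_n=O(\delta_n^{-j})$ with $k>j>0$, but uses this as a lower bound on $|I_n|$ in deriving its display (2.25). Proposition 2.1 below shows that the change to (2.8) cannot be avoided.

**PROOF OF THEOREM 2.1.** Let $P_0$ and $P_n$ be the laws of the past data under $G_0$ and $G_n$. For any event $S$, the Cauchy–Schwarz inequality gives

$$
P_n(S)^2\le P_0(S)\,(1+\chi_n^2)^n\le e^{d_1}P_0(S).
$$

Either $P_n(S)$ or $P_n(S^c)$ is at least $1/2$, so

$$
P_0(S)+P_n(S^c)\ge\tfrac14e^{-d_1}. \tag{2.10}
$$

Write $u_0,u_n$ for $u_{G_0},u_{G_n}$. Fix $J=[c_0-s,c_0+s]\subset(a,b)$ with $s>0$, and set $\kappa=\min_Ju_0'>0$ and $\mu=\min_Jw>0$. Choose $M$ so that every prior $G$ satisfies $u_G'\le M$ on $J$ and $|u_G(c_0)|\le2Ms$. Then $\kappa\le M$ and $\tau:=|u_n(c_0)|/(2M)\le s$.

Suppose that $u_n(c_0)\le0$; otherwise use $c_0-t$ in place of $c_0+t$ and reverse the signs. For $0<t<\tau$,

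$$
u_0(c_0+t)\ge\kappa t,\qquad u_n(c_0+t)\le-2M\tau+Mt\le-\kappa t.
$$

Thus the two Bayes tests disagree at $c_0+t$. Let $S_t$ be the event that $\phi_n$ differs from $\phi_{G_0}$ at this point. Then $S_t^c$ is the event that it differs from $\phi_{G_n}$ there. By (2.3) and (2.10),

$$
\Delta(G_0,\phi_n)+\Delta(G_n,\phi_n)\ge\int_0^\tau\mu\kappa t\,\big[P_0(S_t)+P_n(S_t^c)\big]\,dt\ge\frac{\mu\kappa}{8}e^{-d_1}\tau^2 .
$$

This proves (2.7) with $d=\mu\kappa/\{64M^2w(c_0)^2\}$. Substituting (2.6) and (2.8) gives (2.9). □

The proof of the main theorem is complete. The rest of the paper shows that the theorem is sharp.

**PROPOSITION 2.1.** *Under* (2.5), *the sequence $I_n$ is bounded. The fixed test $\phi_{G_0}$ has regret $0$ at $G_0$, and regret at most $C\delta_n^{2k}I_n^2$ at $G_n$ for all large $n$.*

**PROOF.** Keep the notation of the last proof. Since $H$ is bounded, (2.1) shows that $I_n=O(1)$ and that $u_n'\to u_0'$ uniformly on $J$. Hence $\eta_n:=|u_n(c_0)|\to0$, and eventually $u_n'\ge\kappa/2$ on $J$. So $u_n$ has a zero within $2\eta_n/\kappa$ of $c_0$.

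The two Bayes tests differ only between that zero and $c_0$, where $|u_n|\le\eta_n$. By (2.3), $\Delta(G_n,\phi_{G_0})\le2\eta_n^2\max_Jw/\kappa$. Now apply (2.6). □

REMARK 2.3. The test $\phi_{G_0}$ has the constant threshold $c_0$, so it is one of the tests allowed in [K]. Therefore, given (2.4) and (2.5), *the conclusion of Theorem 2.1 of* [K] *holds if and only if* (2.8) *does*.

Because $I_n$ is bounded, (2.8) forces $j\le0$. With the printed restriction $j>0$, the theorem of [K] is thus false if $O$ has its usual meaning, and vacuous if $O$ means exact order. This is why we allow every real $j$. For instance, in the normal example of [K], $H$ has a bounded derivative with $H'(0)\ne0$, and

$$
I_n=E[ZH(\delta_nZ)]\sim H'(0)\delta_n,\qquad Z\sim N(0,1).
$$

The correct exponent there is $j=-1$, not $j=4$.

We now find the correct lower bounds in the two examples of [K]. For a compact interval $J\subset(a,b)$ and $\alpha>0$, let $\mathscr H(J,\alpha)$ consist of the priors $G\in\mathscr G$ with $c_G\in J$ and

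$$
\alpha|x-c_G|\le|l_G(x)|\le\alpha^{-1}|x-c_G|,\qquad x\in J. \tag{2.11}
$$

Put $\mathscr R_n(J,\alpha)=\inf_{\phi_n}\sup_{G\in\mathscr H(J,\alpha)}\Delta(G,\phi_n)$, where the infimum is over all EB tests.

EXAMPLE 2.1 (Normal means). Let $X\sim N(\theta,1)$ and $\theta_0=0$.

**COROLLARY 2.1.** *In Example* 2.1, *let $0$ be interior to $J$ and let $\alpha$ be sufficiently small. Then $\mathscr R_n(J,\alpha)\ge d_3n^{-1}(\log n)^{3/2}$ for some $d_3>0$ and all large $n$.*

EXAMPLE 2.2 (Exponential scales). Let $f(x|\theta)=\theta e^{\theta x}$ for $x<0$ and $\theta>0$. This is the scale exponential family, with the observation negated so that the density has the form (1.1).

**COROLLARY 2.2.** *In Example* 2.2, *let $-1/\theta_0$ be interior to $J$ and let $\alpha$ be sufficiently small. Then $\mathscr R_n(J,\alpha)\ge d_3n^{-1}(\log n)^3$ for some $d_3>0$ and all large $n$.*

Both corollaries follow from one construction. We perturb a conjugate prior multiplicatively and compute the effect through posterior expectations, as in Polyanskiy and Wu (2021, Section 2.3). Band-limited perturbations are familiar from density estimation [Ibragimov and Has'minskii (1982)].

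**LEMMA 2.1.** *Let $G_0\in\mathscr G$, with $c_0$ interior to $J$. Let $y$ be a differentiable function such that $y(c_0)=0$, $y'(c_0)\ne0$ and $y(X)$ has a bounded density under $G_0$. Let $\zeta_t(\theta)$ be jointly continuous, and let $T=T_n>0$ be $O(\log n)$. Suppose that, for all $x$, all $\theta$ and $0\le t\le T$,*

$$
E_{G_0}[\zeta_t(\theta)\mid X=x]=e^{ity(x)},\qquad|\zeta_t(\theta)|\le n^{1/4}.
$$

*Then, for sufficiently small $\alpha$, there is $d_3>0$ such that $\mathscr R_n(J,\alpha)\ge d_3T^3/n$ for all large $n$.*

**PROOF.** The function $Q(z)=\int_0^1\sin(vz)\,dv=(1-\cos z)/z$ is square integrable, and $Q'(0)=1/2$. Define

$$
q(\theta)=\int_0^1\operatorname{Im}\zeta_{vT}(\theta)\,dv,\qquad\bar q=\int q\,dG_0,\qquad\varepsilon=(T/n)^{1/2},
$$

and let $dG_n=[1+\varepsilon(q-\bar q)]\,dG_0$. Since $\varepsilon|q-\bar q|\le2T^{1/2}n^{-1/4}\to0$, for large $n$ this is a prior with $1/2\le dG_n/dG_0\le3/2$. By Bayes' formula and Fubini's theorem,

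$$
\rho(x):=\frac{f_{G_n}(x)}{f_{G_0}(x)}=1+\varepsilon\big[Q(Ty(x))-\bar q\,\big].
$$

As $y(X)$ has a bounded density,

$$
\chi_n^2=\varepsilon^2\operatorname{Var}_{G_0}Q(Ty(X))\le C\varepsilon^2/T=C/n.
$$

By (2.2), $l_{G_n}=\rho\,l_{G_0}+\rho'f_{G_0}$. Therefore

$$
l_{G_n}(c_0)=\tfrac12y'(c_0)f_{G_0}(c_0)\,(T^3/n)^{1/2}.
$$

This tends to $0$, and (2.2) also gives $u_0'/2\le u_n'\le3u_0'/2$. So for large $n$ the function $u_n$ has its zero in $J$, and both priors satisfy (2.11) with some $\alpha$ independent of $n$. Now apply (2.7). □

**PROOF OF COROLLARY 2.1.** Take $G_0=N(0,1)$. The posterior is $N(x/2,1/2)$, so $c_0=0$. Lemma 2.1 applies with $y(x)=x$, $\zeta_t(\theta)=\exp(2it\theta+t^2)$ and $T=\frac12(\log n)^{1/2}$. □

**PROOF OF COROLLARY 2.2.** Let $G_0$ have density $\beta e^{-\beta\theta}$, where $\beta=1/\theta_0$. The posterior is gamma with shape $2$ and rate $\beta-x$, so $c_0=-\beta$. Take

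$$
y(x)=\log\frac{\beta-x}{2\beta},\qquad\zeta_t(\theta)=\frac{(2\beta\theta)^{-it}}{\Gamma(2-it)} .
$$

Since $f_{G_0}(x)=\beta/(\beta-x)^2$, the variable $y(X)+\log2$ is standard exponential. The gamma integral gives $E_{G_0}[\zeta_t(\theta)\mid X=x]=e^{ity(x)}$. The classical identity

$$
|\Gamma(1+it)|^2=\frac{\pi t}{\sinh\pi t} \tag{2.12}
$$

and the inequality $\sinh z\le ze^z$ give $|\Gamma(2-it)|\ge|\Gamma(1-it)|\ge e^{-\pi t/2}$ for $t\ge0$. So Lemma 2.1 applies with $T=(\log n)/(2\pi)$. □

## 3. Kernel EB rules and their rates.

This section concerns Examples 2.1 and 2.2. Constants $C$ do not depend on $n$, or on $G$ within the class considered. We write $\|Z\|_4=(EZ^4)^{1/4}$.

By (2.2), $l_G=f_G'-(\theta_0+m'/m)f_G$. Given an estimate $\widehat f$ of $f_G$, set

$$
\widehat l=\widehat f\,'-(\theta_0+m'/m)\widehat f,\qquad\widehat\psi(x)=1\{x>\widehat c\,\}, \tag{3.1}
$$

where $\widehat c$ is any measurable minimizer of $|\widehat l\,|$ over $J$. If $\widehat l$ has a zero in $J$, then $\widehat c$ is such a zero, as in [K].

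For a sample $Y_1,\dots,Y_n$ from a density $p$, the kernel estimate with bandwidth $1/T$ is

$$
\widehat p(y)=\frac Tn\sum_{i=1}^nK\big(T(y-Y_i)\big). \tag{3.2}
$$

**LEMMA 3.1.** *Let $K'$ be Lipschitz, and let $K,K',K''$ be bounded and square integrable. If $1\le T\le n$, then for $\nu=0,1,2$,*

$$
\big\|\widehat p^{(\nu)}(y)-E\widehat p^{(\nu)}(y)\big\|_4\le C(T^{2\nu+1}/n)^{1/2},
$$

*where $C$ depends only on $K$ and an upper bound for $p$.*

**PROOF.** The estimate is the mean of $n$ independent copies of $Z=T^{\nu+1}K^{(\nu)}(T(y-Y_1))$. Its fourth central moment is at most $3n^{-2}(EZ^2)^2+16n^{-3}EZ^4$. A change of variable gives $EZ^2\le CT^{2\nu+1}$ and $EZ^4\le CT^{4\nu+3}$. □

**LEMMA 3.2.** *Let $G\in\mathscr H(J,\alpha)$ and $1\le T\le n^{1/7}$. Suppose that $\widehat f\,'$ is absolutely continuous on $J$ and*

$$
\sup_{x\in J}\big\|\widehat f^{(\nu)}(x)-f_G^{(\nu)}(x)\big\|_4\le C(T^{2\nu+1}/n)^{1/2},\qquad\nu=0,1,2. \tag{3.3}
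$$

*Then $\Delta(G,\widehat\psi)\le C'T^3/n$.*

**PROOF.** Put $D=\widehat l-l_G$, $N=\int_J(D')^2$ and $z=|\widehat c-c_G|$. The choice of $\widehat c$ gives $|\widehat l(\widehat c)|\le|D(c_G)|$. By (2.11) and the Cauchy–Schwarz inequality,

$$
\alpha z\le|l_G(\widehat c)|\le|D(c_G)|+|D(\widehat c)|\le2|D(c_G)|+(zN)^{1/2}.
$$

Since $(zN)^{1/2}\le\alpha z/2+N/(2\alpha)$, we get $z\le4|D(c_G)|/\alpha+N/\alpha^2$. By (3.3),

$$
ED(c_G)^2\le\frac{CT^3}{n},\qquad EN^2\le|J|\int_JE(D')^4\le\frac{CT^{10}}{n^2}\le\frac{CT^3}{n}.
$$

Finally, (2.3) and (2.11) give $\Delta(G,\widehat\psi)\le Ez^2/(2\alpha)$. □

We first use the Fourier integral kernel $K(z)=\sin z/(\pi z)$ [see Davis (1975)].

- In Example 2.1, take $Y_i=X_i$, $T=(2\log n)^{1/2}$ and $\widehat f=\widehat p$.
- In Example 2.2, take $Y_i=\log|X_i|$, $T=\log n$ and $\widehat f(x)=\widehat p(\log|x|)/|x|$.

**THEOREM 3.1.** *Uniformly over $\mathscr H(J,\alpha)$, these rules have regret $O(n^{-1}(\log n)^{3/2})$ in Example* 2.1 *and $O(n^{-1}(\log n)^3)$ in Example* 2.2. *Under the conditions of Corollaries* 2.1 *and* 2.2, *these are therefore the exact orders of $\mathscr R_n(J,\alpha)$.*

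**PROOF.** Let $\varphi$ be the characteristic function of $Y_1$. In Example 2.1, $|\varphi(t)|\le e^{-t^2/2}$. In Example 2.2, $Y_1$ is distributed as $\log\xi-\log\theta$, with $\xi$ standard exponential and independent of $\theta$. So (2.12) gives $|\varphi(t)|\le|\Gamma(1+it)|\le Ce^{-|t|}$.

In both cases Fourier inversion shows that $p$ is bounded uniformly in $G$ and that, for the chosen $T$ and $\nu=0,1,2$,

$$
\big|E\widehat p^{(\nu)}(y)-p^{(\nu)}(y)\big|\le\frac1{2\pi}\int_{|t|>T}|t|^\nu|\varphi(t)|\,dt\le Cn^{-1/2}.
$$

With Lemma 3.1, this proves (3.3) in Example 2.1. In Example 2.2, the error $\widehat f^{(\nu)}(x)-f_G^{(\nu)}(x)$ is a linear combination of the errors $(\widehat p^{(i)}-p^{(i)})(\log|x|)$ for $i\le\nu$. The coefficients are bounded on $J$, so (3.3) holds again. Apply Lemma 3.2. □

Kernels of fixed order give the polynomial upper bounds of [K].

**THEOREM 3.2.** *Let $r\ge3$ be an integer. Let $K$ have compact support and a Lipschitz derivative, with $\int K=1$ and $\int t^iK(t)\,dt=0$ for $1\le i<r$. Let $\widehat f$ be* (3.2) *with $Y_i=X_i$ and $T=n^{1/(2r+1)}$. In Example* 2.1,

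$$
\sup_{G\in\mathscr H(J,\alpha)}\Delta(G,\widehat\psi)=O\big(n^{-2(r-1)/(2r+1)}\big).
$$

*The same holds in Example* 2.2 *if $K$ is supported in $[0,1]$ and the supremum is restricted to priors with $\sup_{x<0}|f_G^{(r)}(x)|\le B$. In that case $J$ may also include the endpoint $0$.*

**PROOF.** In Example 2.1, each derivative of $f_G$ is bounded by the supremum norm of the same derivative of the normal density. In Example 2.2, $\sup_{x<0}f_G^{(i)}(x)=\int\theta^{i+1}dG$. By Jensen's inequality, the derivatives of order $0\le i\le r$ are therefore bounded in terms of $B$, and they extend continuously to $0$.

Integration by parts gives

$$
E\widehat f^{(\nu)}(x)=\int K(t)f_G^{(\nu)}(x-t/T)\,dt.
$$

In Example 2.2 only arguments $x-t/T\le0$ occur. By Taylor's formula, the bias is at most $CT^{\nu-r}=C(T^{2\nu+1}/n)^{1/2}$. Lemmas 3.1 and 3.2 now bound the regret by $CT^3/n=Cn^{-2(r-1)/(2r+1)}$. □

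REMARK 3.1. The classes in Theorems 3.1 and 3.2 of [K] require $|c_G|\le A$. They also require a common positive lower bound for $|(ml_G)'|$ on a neighborhood of $c_G$ of fixed radius. Since $u_G$ is increasing, these conditions give the left inequality in (2.11) on $J=[-A,A]$ or $J=[-A,0]$, respectively, for some $\alpha>0$. The right inequality follows from the derivative bounds in the last proof.

Theorem 3.2 thus contains both upper bounds of [K], with the signs in the estimating function taken as in (3.1). Theorem 3.1 shows that their polynomial rate is not minimax when $c_G$ lies in a known compact subinterval of $(a,b)$.

## REFERENCES

AUDIBERT, J.-Y. and TSYBAKOV, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* **35** 608–633.

DAVIS, K. B. (1975). Mean square error properties of density estimates. *Ann. Statist.* **3** 1025–1030.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence. II, III. *Ann. Statist.* **19** 633–667, 668–701.

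GUPTA, S. S. and LI, J. (2006). Optimal rate of convergence of monotone empirical Bayes tests for normal means. *J. Statist. Plann. Inference* **136**. (Cited from memory.)

IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1982). Estimation of distribution density belonging to a class of entire functions. *Theory Probab. Appl.* **27** 551–562.

JOHNS, M. V., JR. and VAN RYZIN, J. (1972). Convergence rates for empirical Bayes two-action problems. II. Continuous case. *Ann. Math. Statist.* **43** 934–947.

KARUNAMUNI, R. J. (1996). Optimal rates of convergence of empirical Bayes tests for the continuous one-parameter exponential family. *Ann. Statist.* **24** 212–231.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

LI, J. and GUPTA, S. S. (2002). Empirical Bayes tests based on kernel sequence estimation. *Statist. Sinica* **12**, no. 4.

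LIANG, T. (2000). On an empirical Bayes test for a normal mean. *Ann. Statist.* **28** 648–655.

PENSKY, M. (2003). Rates of convergence of empirical Bayes tests for a normal mean. *J. Statist. Plann. Inference* **111** 181–196.

POLYANSKIY, Y. and WU, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

VAN HOUWELINGEN, J. C. (1976). Monotone empirical Bayes tests for the continuous one-parameter exponential family. *Ann. Statist.* **4** 981–989.
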